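# Limits of the local convergence theory of a smoothing algorithm for circular cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Chen proposed a smoothing algorithm for monotone circular cone complementarity problems, with two smoothing functions $\varphi_1$ and $\varphi_2$. They obtained the order $2-t$ from an error bound at an isolated solution and a bound $\|(H')^{-1}\|=O(\|H\|^{-t})$, $t<1$. We study how far this can be improved on products of circular cones, for monotone mappings with a locally Lipschitz derivative. Under the error bound, superlinear convergence is always quadratic if and only if there is one cone (for $\varphi_1$), or at most one cone has dimension greater than two (for $\varphi_2$). For $\varphi_1$, with the inverse bound imposed along the iterates, the guaranteed Q-order is $2$ on one cone and exactly $2-t$ on two or more. At $t=1$ the convergence can be linear, even on one four-dimensional cone with the parameters used by Tang and Chen. When imposed on a whole neighborhood, the inverse bound for $\varphi_1$ is equivalent to Jacobian nonsingularity. All counterexamples assume that the parameters of the algorithm satisfy $\gamma<\mu_0<1$.

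*Keywords:* circular cone complementarity problem; smoothing algorithm; error bound; order of convergence; lower bound

*MSC 2020:* 90C33, 65K05, 49M15

## 1. Introduction

For $\theta\in(0,\pi/2)$, the *circular cone* of dimension $m\ge2$ is
$$\mathbb C^m_\theta=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{m-1};\ \|\bar x\|\le x_0\tan\theta\}.$$
Let $\mathbb C_\theta=\mathbb C^{n_1}_\theta\times\dots\times\mathbb C^{n_r}_\theta\subset\mathbb R^n$. The *circular cone complementarity problem* asks for $(x,y)$ with
$$x\in\mathbb C_\theta,\quad y\in\mathbb C_\theta^*,\quad\langle x,y\rangle=0,\quad y=F(x).\tag{1.1}$$
We always assume that $F$ is monotone and $F'$ is locally Lipschitz.

Smoothing Newton methods replace (1.1) by an equation $H(z)=0$ in $z=(\mu,x,y)$. Their classical analysis, as in Qi, Sun and Zhou [7], assumes *Jacobian nonsingularity*: every element of Clarke's Jacobian $\partial H(z^*)$ at the solution is invertible. Several authors have relaxed such assumptions. Tang and Zhang [9] did so for a smoothing method for weighted complementarity problems. Hu et al. [6] combined an error bound with smoothness on an active manifold. Feng, Ding and Li [4], [3] added correction steps that lead to points with a nonsingular generalized Jacobian.

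Tang and Chen [8] gave two reformulations $H_1,H_2$ of (1.1). They are based on a Chen–Harker–Kanzow–Smale type function $\varphi_1$ and a Fischer–Burmeister type function $\varphi_2$. Theorem 7.1 of [8] gives the order $2-t$, $0\le t<1$, under two assumptions at a zero $z^*$:

- **(E)** $\|z-z^*\|\le C\|H_i(z)\|$ for all $z$ near $z^*$.
- **(N$_t$)** $\|H_i'(z)^{-1}\|\le C\|H_i(z)\|^{-t}$ for all $z$ near $z^*$ with $\mu>0$.

The theorem is stated for one cone, and its proof also covers the products used in their experiments. That proof needs (N$_t$) only at the iterates:

- **(G$_t$)** $\|H_i'(z^k)^{-1}\|=O(\|H_i(z^k)\|^{-t})$.

In this paper we ask how far this theorem can be improved. We first show that for $H_1$ condition (N$_t$) is equivalent to Jacobian nonsingularity for every $t\ge0$, although it is presented in [8] as much weaker. The question therefore concerns (G$_t$), and the answer depends on both the cone and the smoothing function. Under (E) and (G$_t$) with $0<t<1$, we obtain the following rates for iterates converging to $z^*$.

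| Function | Cone | Guaranteed rate | Theorem |
|---|---|---|---|
| $\varphi_1$ | $r=1$ | quadratic | 4.1 |
| $\varphi_1$ | $r\ge2$ | Q-order $2-t$ and no more | 6.1 |
| $\varphi_2$ | at most one $n_l\ge3$ | quadratic | 4.2 |
| $\varphi_2$ | at least two $n_l\ge3$ | not quadratic | 6.3 |

The two positive results use only (E) and superlinear convergence. Thus, for each function, we classify the products on which superlinear convergence under (E) must be quadratic. For $\varphi_1$ we also show that $t=1$ permits linear convergence, even on a single cone (Theorem 6.2). The positive results concern the unmodified algorithm and need no strict complementarity. We know of no earlier classification of this kind.

Two ideas in our examples come from earlier work. Cartis, Gould and Toint [2] obtain slow examples by interpolating prescribed iterates. Ben Gharbia and Gilbert [1] use circulant matrices to make the Newton-min method cycle. Here the interpolant must be monotone, and the cycles run through the kernels of singular limiting Jacobians.

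Section 2 recalls the algorithm. Section 3 treats (N$_t$), and Section 4 proves quadratic convergence. Section 5 shows how to prescribe iterates, and Section 6 gives the counterexamples. Conclusions are in Section 7.

Norms are Euclidean, and $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$. A matrix $M$ is monotone if $\langle a,Ma\rangle\ge0$ for all $a$. Coordinate vectors are denoted by $e_j$.

## 2. Preliminaries

Let $\mathbb K=\mathbb C_{\pi/4}$. In each block we use the Jordan product $x\circ y=L_xy=(\langle x,y\rangle,\,x_0\bar y+y_0\bar x)$, with identity $e=(1,0)$. A *frame* is a pair of spectral vectors $c_{1,2}=\frac12(1,\mp v)$ with $\|v\|=1$. Vectors orthogonal to both are called *tangential*. Every $x$ has a spectral decomposition $\lambda_1c_1+\lambda_2c_2$ with $\lambda_1\le\lambda_2$. A pair $(a,b)$ is *complementary* if $a,b\in\mathbb K$ and $\langle a,b\rangle=0$. A matrix $M$ is an *$R_0$ matrix* if $(a,Ma)$ is complementary only for $a=0$.

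Let $A$ have the diagonal blocks $\operatorname{diag}(\tan\theta,I)$. We take $Ax$ and $A^{-1}y$ as new variables and call them $x$ and $y$ again. This preserves monotonicity and Newton steps, and changes distances by bounded factors. The functions of [8] become
$$H_i(z)=\big(\mu,\ A(F(x)-y),\ \varphi_i(z)\big),\qquad\varphi_i(z)=(1+\mu)(x+y)-w,$$
where, with $u=x-y$, $X=x+\mu y$ and $Y=\mu x+y$,
$$w=\sqrt{(1-\mu)^2u^2+2\mu^2e}\quad(i=1),\qquad w=\sqrt{X^2+Y^2+2\mu^2e}\quad(i=2).$$
By [8, Theorems 3.1 and 4.3], $\varphi_i(0,x,y)=0$ exactly for complementary pairs, and $H_i$ is strongly semismooth.

**Algorithm 2.1** ([8, Algorithm 5.1]). Choose $\beta,\delta,\gamma\in(0,1)$, $\xi\in(0,1-\gamma)$, $\Lambda_0>0$ and $z^0$ with $\mu_0\ge\gamma$. Put $\varrho_{-1}=1$, $\Lambda_k=(1-\beta)^k\Lambda_0$ and $h_k=\|H_i(z^k)\|$. At iteration $k$ compute
$$\varrho_k=\gamma\min\{1,h_k^2,\varrho_{k-1}\},\qquad H_i'(z^k)\Delta z^k=-H_i(z^k)+(\varrho_k,0,0).$$
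Set $z^{k+1}=z^k+\alpha_k\Delta z^k$, where $\alpha_k$ is the largest number in $\{1,\delta,\delta^2,\dots\}$ for which
$$h_{k+1}\le\min\{(1-\xi\alpha_k)(h_k+\Lambda_k),\ h_k+\beta\Lambda_k\}.$$

In particular, a unit step is accepted whenever it gives $h_{k+1}\le(1-\xi)h_k$.

For $u=\lambda_1c_1+\lambda_2c_2$, let $D(\nu,u)$ be the symmetric matrix whose eigenvalues on $c_l$ and on the tangential vectors are, respectively,
$$d_l=\frac{\lambda_l}{\hat w_l},\qquad d_0=\frac{\lambda_1+\lambda_2}{\hat w_1+\hat w_2},\qquad\text{where }\hat w_l=\sqrt{\lambda_l^2+2\nu^2}.\tag{2.1}$$
Then $-1\le d_1\le d_0\le d_2\le1$. On products, $D$ is defined blockwise. For $0<\mu<1$ put
$$(P,Q)=(D,-D),\ \ D=D\Big(\frac{\mu}{1-\mu},u\Big)\quad(i=1),\qquad(P,Q)=(L_w^{-1}L_X,\ L_w^{-1}L_Y)\quad(i=2).$$
A unit step from $z=z^k$ to $z^+$ is determined by $\mu^+=\varrho_k$, by $y^+=F(x)+F'(x)(x^+-x)$, and by the linearization of $\varphi_i$. For $i=1$ and $i=2$, this linearization reads
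$$(1+\mu)(x^++y^+)-(1-\mu)Du^+=2\mu\mu^+w^{-1}+(\mu-\mu^+)(x+y+Du),\tag{2.2}$$
$$(I-P)(x^++\mu y^+)+(I-Q)(\mu x^++y^+)=2\mu\mu^+w^{-1}+(\mu-\mu^+)\big[(I-P)y+(I-Q)x\big].\tag{2.3}$$
The vector $\mu w^{-1}$ is bounded. So are $P$ and $Q$, by (2.1) and Lemma 2.2 below.

Given a matrix $M$, define
$$T(a,b)=(Ma-b,\ a+b-Pa-Qb).$$
The matrix $H_i'(z)$ has first row $(1,0,0)$ and a locally bounded first column. Its remaining block is
$$\operatorname{diag}(A,I)\big[T+O(\mu+\|F'(x)-M\|)\big].\tag{2.4}$$

**Lemma 2.1.** *Let $M$ be monotone, let $D$ be symmetric with $\|D\|\le1$, and let $(P,Q)=(D,-D)$. Put $J(D)=I-D+M(I+D)$. Then for all $a,b,d$,*
$$2(Ma-b)=J(D)(a-b)+(M-I)\big(a+b-D(a-b)\big),\tag{2.5}$$
$$\|d\|\,\|J(D)d\|\ge2\langle d_+,Md_+\rangle+\tfrac12\langle d,(I-D^2)d\rangle,\qquad d_+=\tfrac12(I+D)d.\tag{2.6}$$
*The map $T$ is invertible exactly when $J(D)$ is, and then $\|T^{-1}\|=O(1+\|J(D)^{-1}\|)$. Moreover,*
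$$\ker T=\{(a,b);\ b=Ma,\ Da=a,\ Db=-b\}.\tag{2.7}$$

*Proof.* Identity (2.5) follows by expansion and gives the statements on inverses. The right side of (2.6) equals $\langle d_+,J(D)d\rangle$. If $T(a,b)=0$, then $d=a-b$ satisfies $J(D)d=0$, so $D^2d=d$ by (2.6). Since $2a=(I+D)d$ and $2b=(D-I)d$, we obtain (2.7). □

The next inequality is essentially due to Fukushima, Luo and Tseng [5]. We include a proof because we need its equality case.

**Lemma 2.2.** *For $i=2$ and every $h$,*
$$\|X\circ h\|^2+\|Y\circ h\|^2+2\mu^2\|h\|^2\le\|w\circ h\|^2.\tag{2.8}$$
*Hence $\|[P\ Q]\|^2\le1-2\mu^2/w_2^2$ in each block, where $w_1\le w_2$ are the spectral values of $w$. In particular, $w$ is Lipschitz in $(\mu,X,Y)$.*

*Proof.* Work in one block. Put $p^2=X_0^2+Y_0^2$ and $q^2=\|\bar X\|^2+\|\bar Y\|^2$ with $p,q\ge0$. We have $w_0\bar w=X_0\bar X+Y_0\bar Y$. Thus $w_0\|\bar w\|\le pq$, while $\|w\|^2\ge p^2+q^2$ and $w_0\ge\|\bar w\|$. These inequalities give $w_0\ge p$. So
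$$\bar w=\alpha\bar X+\alpha'\bar Y,\qquad(\alpha,\alpha')=(X_0,Y_0)/w_0,\qquad\alpha^2+\alpha'^2\le1.$$
Now use the identity $\|x\circ h\|^2=\langle x^2,h^2\rangle-\|\bar x\wedge\bar h\|^2$, where $\|\bar x\wedge\bar h\|^2=\|\bar x\|^2\|\bar h\|^2-\langle\bar x,\bar h\rangle^2$. The right side of (2.8) minus the left side equals
$$\|\bar X\wedge\bar h\|^2+\|\bar Y\wedge\bar h\|^2-\|(\alpha\bar X+\alpha'\bar Y)\wedge\bar h\|^2\ge0.\tag{2.9}$$
Taking $h=L_w^{-1}s$ bounds $\|[P\ Q]^\top s\|$ as claimed. □

When $z^k$ converges to a zero $z^*$, we write
$$\eta_k=\|z^k-z^*\|,\qquad\kappa_k=\eta_k/\mu_k,$$
and $T_k$ denotes $T$ at $z^k$ with $M=F'(x^*)$.

**Lemma 2.3.** *Suppose that the iterates converge to a zero $z^*$ satisfying* (E).

(i) *If* (G$_t$) *holds with $t<1$, then $\eta_{k+1}=O(\eta_k^{2-t})$.*

(ii) *If $\eta_{k+1}=o(\eta_k)$, then $\mu_{k+1}\asymp\eta_k^2$ and*
$$T_k(x^{k+1}-x^*,\ y^{k+1}-y^*)=O(\mu_{k+1}).\tag{2.10}$$
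*In this case the convergence is quadratic exactly when $\{\kappa_k\}$ is bounded.*

*Proof.* We have $h_k\asymp\eta_k$. Strong semismoothness and $\varrho_k\le\gamma h_k^2$ give
$$H_i'(z^k)(z^k+\Delta z^k-z^*)=O(\eta_k^2).\tag{2.11}$$
Under (G$_t$), the unit step therefore has error $O(\eta_k^{2-t})$ and is eventually accepted. This proves (i) and is the argument of [8].

In case (ii), semismoothness gives $H_i'(z^k)(z^{k+1}-z^k)=-H_i(z^k)+o(\eta_k)$. The left side also equals $-\alpha_kH_i(z^k)+O(\eta_k^2)$. Thus $\alpha_k\to1$, so eventually $\alpha_k=1$ and $\mu_{k+1}=\varrho_k$.

Since $\varrho_k\le\gamma h_k^2$ decays faster than any geometric sequence, $\varrho_k=\gamma h_k^2$ for infinitely many $k$. Once $h_{k+1}^2\le\gamma h_k^2$ holds for good, this equality persists. Now (2.10) follows from (2.4) and (2.11). □

## 3. The neighborhood assumption

**Theorem 3.1.** *Let $H_1(z^*)=0$ and $t\ge0$. Then* (N$_t$) *holds for $H_1$ if and only if every element of $\partial H_1(z^*)$ is nonsingular.*

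*Proof.* Nonsingularity bounds $(H_1')^{-1}$ near $z^*$, which gives (N$_t$).

Conversely, suppose that some element is singular. If $H_1$ is differentiable at a point with $\mu=0$, then $u$ has no zero spectral value there. So (2.1) and (2.4) apply at all points of differentiability near $z^*$. The singular element therefore corresponds to a convex combination $D$ of limits of matrices $D(\nu_m,u_m)$ with $(\nu_m,u_m)\to(0,u^*)$, where $u^*=x^*-y^*$.

Take $(a,b)\ne0$ as in (2.7), with $M=F'(x^*)$. All matrices in the combination have norm at most one. Hence each one with positive weight also maps $a$ to $a$ and $b$ to $-b$. Fix one of them, together with its sequence.

After a small perturbation, no $u_m$ has a zero spectral value. By (2.1), $D(0,u_m)$ has the same eigenvectors as $D(\nu_m,u_m)$, and its eigenvalues have the same signs and no smaller moduli. A limit point $D'$ of $D(0,u_m)$ thus satisfies $D'a=a$ and $D'b=-b$. So $J(D')$ is singular.

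Let $\varepsilon>0$. Multiply $u_m$ by $1+\varepsilon$ in the blocks where $u^*\ne0$, and rescale it to length $\varepsilon$ in the other blocks. This does not change $D(0,u_m)$. A subsequence of the new vectors $\tilde u_m$ converges to some $\tilde u\ne u^*$ with $\|\tilde u-u^*\|=O(\varepsilon)$.

Put $z_m=(\mu_m,x^*,x^*-\tilde u_m)$, with $\mu_m\downarrow0$ so fast that the associated matrices $D$ tend to $D'$. Then $\|H_1'(z_m)^{-1}\|\to\infty$, while the second component of $H_1(z_m)$ tends to $A(\tilde u-u^*)\ne0$. Since $\varepsilon$ is arbitrary, (N$_t$) fails. □

## 4. Quadratic convergence

In the proofs of this section we pass to subsequences along which all bounded quantities under discussion converge, including frames.

**Theorem 4.1.** *Let $r=1$. If Algorithm 2.1 for $H_1$ converges Q-superlinearly to a zero satisfying* (E), *then it converges Q-quadratically.*

*Proof.* Write $D_k$ for the matrix $D$ at $z^k$.

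*Case 1: $u^*\ne0$.* By (2.10), it suffices to show that every limit point $T$ of $\{T_k\}$ is invertible. Let $T(a,b)=0$. If $u^*$ has no zero spectral value, then $H_1$ is differentiable at $z^*$, and (E) gives $(a,b)=0$.

If $\lambda_1=0<\lambda_2$, then $x^*=u^*$, $y^*=0$ and $d_0=d_2=1$. By (2.7), $b=qc_1$ and $a=pc_1+a'$, where $a'\perp c_1$ and $pq=0$. After a change of sign, $p,q\ge0$. As $s\downarrow0$, the pair $(x^*+sa,sb)$ is within $o(s)$ of a complementary pair. Hence $H_1(z^*+s(0,a,b))=o(s)$, and (E) gives $(a,b)=0$. The case $\lambda_1<0=\lambda_2$ is symmetric.

*Case 2: $u^*=0$.* Now $z^*=0$, and $M$ is an $R_0$ matrix by (E). From (2.10), (2.5) and (2.6),
$$\langle u^{k+1},(I-D_k^2)u^{k+1}\rangle=O(\mu_{k+1}\|u^{k+1}\|),\qquad\eta_{k+1}\le\|u^{k+1}\|+O(\mu_{k+1}).\tag{4.1}$$
By (2.1), the eigenvalues of $I-D_k^2$ are at least a constant times $\kappa_k^{-2}$. Therefore
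$$\kappa_{k+1}=O(\kappa_k^2).\tag{4.2}$$

Suppose that $\{\kappa_k\}$ is unbounded. Let $k\to\infty$ through indices with $\kappa_k=\max_{j\le k}\kappa_j$. By (4.2), $\kappa_j\to\infty$ for each of $j=k-6,\dots,k$. For these $j$, the vector $(x^j,y^j)/\eta_j$ tends to a unit vector $(a,b)$ in the kernel (2.7) of $\lim T_{j-1}$.

We have $a\ne0$, because $b=Ma$. If also $b\ne0$, then $\lim D_{j-1}$ has $d_1=-1$ and $d_2=1$. Using the $R_0$ property, we find three possible types:

- I. $b=0$, and $a$ has spectral values of opposite signs.
- II. $(a,b)=(pc_2,qc_1)$ with $pq<0$.
- III. For a tangential $\tau\ne0$, either $d_0=1$ and $(a,b)=(pc_2+\tau,qc_1)$ with $q\ne0$, or $d_0=-1$ and $(a,b)=(pc_2,qc_1+\tau)$ with $p\ne0$.

Suppose that index $j$ has type I. Then $\lim D_j$ has the frame of $a$, with $d_1=-1$, $d_2=1$ and $|d_0|<1$. Its kernel vectors have the form $(p'c_2,q'c_1)$. Since $Ma=0$ and $M$ is monotone, $M^\top a=0$. Hence $q'\langle c_1,a\rangle=0$ and $q'=0$. The $R_0$ property then gives $p'=0$. So the kernel is trivial, and type I can occur only at $j=k$.

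If index $j$ has type II, then $a-b\in\pm\operatorname{int}\mathbb K$ and $\lim D_j=\pm I$. The next index can then only have type I. It follows that $k-5,\dots,k-2$ all have type III.

Consider such an index $j$ with $d_0=1$; the other case is symmetric. The limit $a-b$ has a nonzero $c_1$ component and a nonzero tangential component. By (4.1), the eigenvalues of $D_{j-1}$ satisfy
$$\frac{2\nu^2}{\hat w_1^2}=1-d_1^2=O(\kappa_j^{-1}),\qquad\frac{(1-d_1)\hat w_1}{\hat w_1+\hat w_2}\le1-d_0=O(\kappa_j^{-1}).$$
Here $\nu\ge\mu_{j-1}$, $d_1\to-1$ and $\hat w_1+\hat w_2=O(\eta_{j-1})$. Thus
$$\kappa_{j-1}^{-1}\le\frac{\nu}{\hat w_1}\cdot\frac{\hat w_1}{\eta_{j-1}}=O(\kappa_j^{-3/2}),$$
that is, $\kappa_j=O(\kappa_{j-1}^{2/3})$. Using this four times and (4.2) twice, we get
$$\kappa_k=O(\kappa_{k-6}^{64/81})=O(\kappa_k^{64/81}).$$
This contradicts $\kappa_k\to\infty$. □

For $\varphi_2$ we first describe the limiting kernels in one block. Consider a sequence $(\mu,X,Y)$ with $\mu>0$ and $w=w_1c_1+w_2c_2$. We call it *open* if
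$$(\mu,\ X\circ c_1,\ Y\circ c_1)/w_1\to(0,\ pc_1,\ qc_1)\quad\text{with }(p,q)\in\{(1,0),(0,1)\}.\tag{4.3}$$

**Lemma 4.1.** *Let $P,Q$ be the limits along such a sequence. Suppose that $a+b=Pa+Qb$ and $\langle a,b\rangle=0$.*

(i) *If $w_1/w_2\to0$, then $(X,Y)/w_2\to(\alpha c_2,\alpha'c_2)$ with $\alpha^2+\alpha'^2=1$, and*
$$(a,b)=(\alpha s',\alpha's')+\sigma(pc_1,qc_1),\qquad s'\perp c_1,\qquad(\alpha+\alpha'-1)s'=0.$$
*If $\sigma\ne0$, then (4.3) holds.*

(ii) *Suppose that $w_1/w_2$ has a positive limit and $(\mu,X,Y)/w_2\to(0,\hat X,\hat Y)$, where $(\hat X,\hat Y)$ is not complementary. Then $(a,b)=\sigma(c,0)$ or $(a,b)=\sigma(0,c)$ for a spectral vector $c$ and a scalar $\sigma$.*

*Proof.* The vector $s=a+b$ has the same norm as $(a,b)$, and $[P\ Q]$ is nonexpansive. Hence
$$(a,b)=(P^\top s,Q^\top s).\tag{4.4}$$

(i) Write $X=X_1c_1+X_2c_2+\tau_X$ with $\tau_X$ tangential, and likewise for $Y$. Then
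$$X\circ c_1=X_1c_1+\tfrac12\tau_X,\qquad w_1^2=X_1^2+Y_1^2+\|\tau_X\|^2+\|\tau_Y\|^2+2\mu^2.\tag{4.5}$$
This gives the limit of $(X,Y)/w_2$. From $L_wP=L_X$ we obtain $L_{c_2}P=\alpha L_{c_2}$. So $P^\top=\alpha I$ on $c_1^\perp$, and similarly $Q^\top=\alpha'I$ there.

The vectors whose norm is preserved by $[P\ Q]^\top$ form a subspace containing $c_1^\perp$ and $s=s'+\sigma c_1$. If $\sigma\ne0$, this subspace contains $c_1$. Since $P^\top c_1=\lim X\circ c_1/w_1$, formula (4.5) then forces
$$(\tau_X,\tau_Y,\mu)/w_1\to0,\qquad(X_1,Y_1)/w_1\to(p,q),\qquad p^2+q^2=1.$$
Finally, (4.4) and $a+b=s$ give $(\alpha+\alpha'-1)s'=0$ and $\sigma(p+q-1)=0$.

(ii) Work at the limit point and omit the hats. Assume $s\ne0$, and put $h=L_w^{-1}s$ and $\phi=X+Y-w\ne0$. By (4.4), $(a,b)=(X\circ h,Y\circ h)$. Thus $\phi\circ h=0$, and equality holds in (2.9).

Suppose that $\alpha^2+\alpha'^2=1$ in (2.9). Then $\|\bar w\|^2=\|\bar X\|^2+\|\bar Y\|^2$, which forces $X=\alpha w$ and $Y=\alpha'w$. So $\phi$ is a nonzero multiple of $w$ and $L_\phi$ is invertible, a contradiction.

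Hence $\bar X\wedge\bar h=\bar Y\wedge\bar h=0$. Also $\bar h\ne0$, since $\phi\circ h=0$. So $X,Y,w,h$ share a frame, and $h$ is a multiple of a spectral vector $c$ whose coefficient in $\phi$ is zero. The coefficient of $c$ then vanishes in $X$ or in $Y$, which proves the claim. □

**Theorem 4.2.** *Suppose that at most one $n_l$ exceeds $2$. If Algorithm 2.1 for $H_2$ converges Q-superlinearly to a zero satisfying* (E), *then it converges Q-quadratically.*

*Proof.* A two-dimensional block has a fixed frame and splits into two scalar pairs. The *components* of the problem are these scalar pairs and the block of higher dimension, if there is one. Relation (2.10) remains true with $X,Y$ in place of $x,y$.

Suppose that $\kappa_j\to\infty$ along a subsequence, and let $(a,b)=\lim(x^j-x^*,y^j-y^*)/\eta_j$. By (2.10), $b=Ma$ and $a+b=Pa+Qb$, where $P,Q$ are the limits at $j-1$. Lemma 2.2 gives $\langle a,b\rangle\le0$ in each component. Monotonicity then gives equality in each.

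Call a component *violated at $j$* if its part of $\varphi_2(z^j)/\eta_j$ has a nonzero limit. The first two parts of $H_2(z^j)$ are $o(\eta_j)$, so by (E) some component is violated. We examine the four kinds of components.

(a) *The point $x^*+y^*$ is interior.* Here $\varphi_2$ is continuously differentiable. The limit in question is $a+b-Pa-Qb=0$, so the component is never violated.

(b) *A scalar pair with $x^*=y^*=0$.* Call it open if $(P,Q)=(X,Y)/w$ tends to $(1,0)$ or $(0,1)$; in that case $\mu/w\to0$. By the argument for (4.4), a violation at $j$ requires that the pair be open at $j-1$ and that $a+b<0$. The pair is then not open at $j$.

Moreover, a pair that is open at $j+1$ is open at $j$. To see this, divide $(1-P_j)X^{j+1}+(1-Q_j)Y^{j+1}=O(\mu_{j+1})$ by $w^{j+1}$. Hence the pair is violated at most once in any window of fixed length.

(c) *The large block, with $x^*\ne0$ on the boundary and $y^*=0$, or conversely.* In the first case, Lemma 4.1(i) applies with $(\alpha,\alpha')=(1,0)$. Up to $o(\eta_j)$, the vectors $X^j$ and $Y^j$ share a frame and have coefficients $(\eta_j\sigma p,\lambda_2)$ and $(\eta_j\sigma q,0)$, with $\lambda_2>0$. Since $w$ is Lipschitz, at index $j$ we have
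$$w_1/\eta_j\to|\sigma|,\qquad\varphi_2/\eta_j\to(\sigma-|\sigma|)c_1.$$
A violation thus means $\sigma<0$, and the block is then open at $j-1$. At $j$ we get $\langle X+Y,c_1\rangle/w_1\to-\frac12$, so the block is not open there. It cannot be violated twice in a row. The converse case is symmetric.

(d) *The large block, with $x^*=y^*=0$.* Suppose that it is violated at $j,\dots,j+3$. At a violated index, $(a,b)$ is not complementary and is a positive multiple of $\lim(X,Y)/w_2$. So either Lemma 4.1(ii) applies there, or part (i) applies with $\alpha\alpha'=0$ and $\alpha+\alpha'=-1$. In both cases the next limit has the form $\sigma(c,0)$ or $\sigma(0,c)$. If it is violated, then $\sigma<0$.

Let $c$ be the spectral vector so obtained at $j+1$. By Lemma 4.1(i), the one at $j+2$ is $e-c$. The violation at $j+3$ then shows that the block is open at $j+2$, with $c_1\to c$.

Multiply the second part of (2.10) by $L_w/w_2$, taken at $j+1$. This gives
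$$f\circ X^{j+2}+g\circ Y^{j+2}=O(\mu_{j+2}),\qquad f\to(1-\alpha)c,\quad g\to(1-\alpha')c,$$
where $\alpha,\alpha'\le0$. Take the inner product with $c_1/w_1$ at $j+2$ and use (4.3). We obtain $(1-\alpha)p+(1-\alpha')q=0$, which is impossible. So the block cannot be violated four times in a row.

In cases (b) and (c), a violation at $j$ implies openness at $j-1$. In case (d) it implies $\mu/w_2\to0$ at $j-1$, by Lemma 2.2. In each case the relevant spectral value of $w$ is $O(\eta_{j-1})$. Thus $\kappa_j\to\infty$ implies $\kappa_{j-1}\to\infty$.

If $\{\kappa_k\}$ were unbounded, we would therefore obtain a window of $4(n+1)$ consecutive indices, each with a violation. By (c) and (d), at least $n+1$ of these violations belong to scalar pairs. There are at most $n$ such pairs, which contradicts (b). □

## 5. Prescribing the iterates

From now on $\theta$ and the parameters of Algorithm 2.1 are fixed, with $\gamma<\mu_0<1$. The experiments in [8] use $\gamma=10^{-4}$, $\mu_0=10^{-3}$ and $\xi=0.2$.

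Let $M$ be a monotone $R_0$ matrix, and let $H_i^\omega$ be the function $H_i$ for $F(x)=Mx+\omega x$. Up to $O(\|z\|^2+\omega\|z\|)$, it is a positively homogeneous map that vanishes only at $0$. Hence
$$\|H_i^\omega(z)\|\asymp\|z\|\quad\text{uniformly for small }z\text{ and }\omega.\tag{5.1}$$
For the same reason, (E) holds at $0$ whenever $F(x)=Mx+O(\|x\|^2)$. We call $F$ *admissible* if it is strictly monotone, $F'$ is globally Lipschitz, $F(0)=0$, and (E) holds at the unique zero $z^*=0$.

**Lemma 5.1.** *Let points $z^k\to0$ and positive nonincreasing numbers $\omega_k=O(\|x^k\|)$ be given for $k\ge N\ge1$. Put $h_k=\|H_i^{\omega_k}(z^k)\|$. Suppose that consecutive points satisfy the linearization of $\varphi_i$, and that*
$$\mu_N=\gamma^N,\qquad\mu_{k+1}=\gamma\min\{1,h_k^2,\mu_k\},\tag{5.2}$$
$$\|y^{k+1}-Mx^{k+1}\|\le\tfrac18\omega_k\|x^k\|,\tag{5.3}$$
$$0<\|x^{k+1}\|\le\tfrac18\|x^k\|,\qquad h_{k+1}\le(1-\xi)h_k.\tag{5.4}$$
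*If $i=2$, suppose also that $x^N$ and $y^N$ are multiples of $e$.*

*Then there are an admissible $F$ with $F'(0)=M$ and a starting pair $(x^0,y^0)$ for which Algorithm 2.1 takes unit steps and generates these points. Moreover, $F'(x^k)-\frac12\omega_kI$ is monotone.*

*Proof.* We first extend the sequence backwards, using $\mu_k=\gamma^k$ for $1\le k\le N$ and the given $\mu_0$. Given $z^+$ and $\mu\in(\mu^+,1)$, we need a solution of (2.2) or (2.3) with $\|x\|$ arbitrarily large.

For $i=1$, take $u=-Re$ with $R$ large. Then $D=dI$ with $d\le0$. Equation (2.2) determines $x+y=-Du+O(1)$, so $2x=(1-d)u+O(1)$.

For $i=2$, take $x=Re$ and $y=ve$, so that (2.3) is a scalar equation with a bounded left side. Its right side tends to $+\infty$ for $v=R\to\infty$. For fixed $R$, it tends to $-\infty$ as $v\to-\infty$. So a solution exists for every large $R$.

In this way we obtain $z^{N-1},\dots,z^0$ with $\|x^{k+1}\|\le\|x^k\|/8$. Choose $\omega_{N-1},\dots,\omega_0$ successively so large that $\omega_k\ge\omega_{k+1}$, $h_k\ge1$, and (5.3)–(5.4) hold.

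Next we interpolate. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$, with $0\le\chi\le1$ and $|\chi'|\le4$. Put $\ell_k=\|x^k\|$ and
$$\omega(s)=\sum_k(\omega_k-\omega_{k+1})\zeta(s/\ell_k),\qquad B_k=\frac{(y^{k+1}-Mx^{k+1}-\omega_kx^{k+1})(x^{k+1}-x^k)^\top}{\|x^{k+1}-x^k\|^2},$$
$$F(x)=Mx+\omega(\|x\|)x+\sum_k\chi\big(\|x-x^k\|/\ell_k\big)B_k(x-x^k).$$

By (5.3) and (5.4), $\|B_k\|\le\frac27\omega_k$. The terms of the last sum have disjoint supports. On the $k$th support, $\omega(\|x\|)=\omega_k$, and the derivative of the $k$th term has norm at most $\frac67\omega_k$. Since $\omega$ is nondecreasing, $F'(x)$ is positive definite for $x\ne0$.

On the shell $\ell_k/4\le\|x\|\le2\ell_k$, the second derivatives of $F$ are $O(\omega_k/\ell_k)=O(1)$. At all other nonzero points they vanish. Also $F(x)=Mx+O(\|x\|^2)$ and $F'(x)=M+O(\|x\|)$. Thus $F$ is admissible.

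Finally, $F(x^k)=Mx^k+\omega_kx^k$ and $F'(x^k)=M+\omega_kI+B_k$. So $F(x^k)+F'(x^k)(x^{k+1}-x^k)=y^{k+1}$. By induction $\varrho_k=\mu_{k+1}$, and every unit step is accepted by (5.4). □

For $\varphi_1$ it is enough to prescribe $u^k=x^k-y^k$.

**Lemma 5.2.** *There are constants $R_*>1$ and $q_*\in(0,1)$ with the following property. Suppose that numbers $s_k,m_k>0$ and vectors $u^k$ satisfy, for large $k$:*

(c1) *$R_*s_k^2\le s_{k+1}\le q_*s_k$, $\ m_{k+1}=\gamma\min\{s_k^2,m_k\}$ and $s_k\le\|u^k\|\le4s_k$.*

(c2) *For each fixed $L$, uniformly in $0<\nu\le Lm_k$, the matrix $D=D(\nu,u^k)$ satisfies $\|(I+D)u^{k+1}\|\ge s_{k+1}$ and $J(D)u^{k+1}=O(s_k^2)$.*

*Then for some admissible $F$ with $F'(0)=M$, a run of Algorithm 2.1 for $H_1$ satisfies, after a shift of the index and for large $k$,*
$$x^k-y^k=u^k,\qquad\mu_k\asymp m_k,\qquad\eta_k\asymp h_k\asymp s_k.$$
*If $m_k=o(s_k)$, then* (G$_1$) *holds.*

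*Proof.* Put $\omega_k=Ks_k$, with $K$ chosen below. By (5.1), there is $L\ge1/\gamma$ such that $s_k^2/L\le h_k^2\le Ls_k^2<1$ whenever $s_k/4\le\|z^k\|\le5s_k$ and $s_k,\omega_k$ are small.

Start at a large index $k=k_0$ with
$$\mu_k=\gamma^N\in(\gamma m_k,m_k],\qquad x^k-y^k=u^k,\qquad x^k+y^k=D(m_{k-1},u^{k-1})u^k.$$
Define the later points by (5.2), (2.2) and $x^k-y^k=u^k$. We claim that
$$\|z^k\|\le5s_k,\qquad\|x^k\|\ge s_k/4,\qquad m_k/L\le\mu_k\le Lm_k.$$

These bounds hold at $k_0$. Assume them at $k$. The third passes to $k+1$ by (5.2) and (c1). Equation (2.2) gives
$$x^{k+1}+y^{k+1}=D_ku^{k+1}+g^k,\qquad\|g^k\|+\mu_{k+1}\le C_1s_k^2,\tag{5.5}$$
where $C_1$ depends only on $L$ and $r$. With $R_*=2C_1+2$, this error is at most $s_{k+1}/2$. The first two bounds at $k+1$ now follow from (c1) and (c2).

By (2.5), (5.5) and (c2), $\|y^{k+1}-Mx^{k+1}\|\le C_2s_k^2$, with $C_2$ independent of $K$. Choose $K=32C_2$, and then choose $k_0$ large. This gives (5.3). The choice $q_*=\min\{1/160,(1-\xi)/L\}$ gives (5.4). Hence Lemma 5.1 applies.

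For the last statement, form $J$ with $F'(x^k)$ in place of $M$. By (2.6), $\omega_k\|d_+\|^2\le\|d\|\,\|Jd\|$. Also $\|d\|=O(\|d_+\|+\|Jd\|)$, since $Jd=2(d-d_+)+2F'(x^k)d_+$. Thus $\|J^{-1}\|=O(1/s_k)$, and (2.4) gives (G$_1$). □

## 6. Lower bounds

In the first two examples, the indices $j\in\{1,2,3\}$ are read modulo $3$. We write $\mathbf 1=(1,1,1)^\top$, and $S$ is the skew-symmetric $3\times3$ matrix with $Se_j=e_{j+1}-e_{j+2}$.

**Theorem 6.1.** *Let $r\ge2$, $0<t\le1$ and $\gamma<\mu_0<1$. There are an admissible $F$ and a run of Algorithm 2.1 for $H_1$ such that $z^k\to0$,* (G$_t$) *holds, and*
$$\limsup_{k\to\infty}\eta_{k+1}/\eta_k^{2-t}>0.$$
*For $t=1$, one has $\eta_k\asymp q^k$ for some $q\in(0,1)$.*

*Proof.* Fix a frame in each of the first two blocks, and normalize the four spectral vectors. In these coordinates their span meets $\mathbb K$ in $\mathbb R^4_+$. Let
$$M=\begin{bmatrix}S&2\cdot\mathbf 1\\-2\cdot\mathbf 1^\top&1\end{bmatrix}$$
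on this span, and $M=I$ on its orthogonal complement. All $u^k$ will lie in the span. Then $J(D)=2I$ on the complement, and we may work in $\mathbb R^4$, where
$$D(\nu,u)=\operatorname{diag}\Big(u_l\big/\sqrt{u_l^2+\nu^2}\Big).$$
We have $\langle a,Ma\rangle=a_4^2$ and $(Ma)_4=a_4-2(a_1+a_2+a_3)$. So $M$ is a monotone $R_0$ matrix.

Put
$$v^j=-e_j+Me_j=-e_j+e_{j+1}-e_{j+2}-2e_4,\qquad\Sigma_j=D(0,v^j).$$
The diagonal of $\Sigma_j$ is $1$ at position $j+1$ and $-1$ elsewhere. Since $M_{j+1,j+1}=0$, formula (2.7) gives
$$J(\Sigma_j)v^{j+1}=0.\tag{6.1}$$
In contrast, $J(-\Sigma_j)$ is invertible. Indeed, a kernel vector in (2.7) has $a_{j+1}=0$ and $a_4^2=\langle a,Ma\rangle=0$. The equations $(Ma)_j=(Ma)_{j+2}=0$ then give $a=0$.

We take $u^k=\pm s_kv^k$ and $m_k=\gamma s_{k-1}^2$, and write $R_k=s_{k+1}/s_k^2$. The first inequality in (c2) holds because $u^k$ has a positive entry, and every entry of $u^{k+1}$ has modulus at least $s_{k+1}$. If $u^k$ has the sign $+$ and $\nu=O(m_k)$, then $D=\Sigma_k+O(R_{k-1}^{-2})$. So (6.1) gives
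$$J(D)u^{k+1}=O(R_kR_{k-1}^{-2}s_k^2).\tag{6.2}$$

For $t=1$, take all signs $+$ and $s_k=q^k$ with $q=\min\{q_*,\sqrt\gamma\}$. Lemma 5.2 gives the result.

For $t<1$, put $\tau=2t/(2+t)$ and take $s_0$ so small that $s_0^{-\tau}>R_*$. Define the numbers $R_k$ by repeating three stages:

1. Take one step with $R_k=R_*$.
2. Take steps with $R_k=\min\{R_{k-1}^2,s_k^{-\tau}\}$, up to and including the first one with $R_k=s_k^{-\tau}$.
3. Take one step with $R_k=R_{k-1}^2$.

The point reached in stage 3 has the sign $-$, as does $u^0$. All other points have the sign $+$.

Stage 2 is finite. Otherwise $2^{-k}\log(1/s_k)$ would decrease by a fixed positive amount at each step, although $s_{k+1}\le s_k^{2-\tau}<1$.

The inequality $R_{k-1}\le s_{k-1}^{-\tau}$ is equivalent to $R_{k-1}^2\le s_k^{-t}$, and the same is true for equality. Hence every index with the sign $+$ satisfies
$$R_*\le R_k\le R_{k-1}^2\le s_k^{-t},$$
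and $s_{k+1}=s_k^{2-t}$ in stage 3. Thus (c1) holds. Condition (c2) follows from (6.2) for the sign $+$, and from $s_{k+1}=R_*s_k^2$ for the sign $-$.

It remains to check (G$_t$) for the run given by Lemma 5.2. For the sign $+$, inequality (2.6) and $\mu_k\asymp m_k$ give
$$\|J(D_k)^{-1}\|=O(R_{k-1}^2)=O(s_k^{-t}).$$
For the sign $-$, we have $m_k/s_k\to0$. So $D_k+\Sigma_k\to0$, and $J(D_k)^{-1}$ is bounded. The perturbation in (2.4) is $O(s_k)=o(s_k^t)$, and (G$_t$) follows. □

The next theorem shows that $t<1$ is also needed in the single-cone setting of [8].

**Theorem 6.2.** *Let $r=1$, $n\ge4$, $\gamma\le10^{-3}$, $\gamma<\mu_0<1$ and $\xi\le\frac12$. There are an admissible $F$ and a run of Algorithm 2.1 for $H_1$ such that* (G$_1$) *holds and $\eta_k\asymp10^{-k}$.*

*Proof.* On the first four coordinates put
$$M=\frac13\begin{bmatrix}0&\mathbf 1^\top\\-\mathbf 1&-S\end{bmatrix}+gg^\top,\qquad g=(3,\mathbf 1),$$
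and let $M=I$ on the others. This matrix is monotone. If $\langle a,Ma\rangle=0$, then $\langle g,a\rangle=0$ and $(Ma)_0=-a_0$. Hence $M$ is an $R_0$ matrix.

Put
$$a^j=(1,-e_j-2e_{j+1}),\qquad b^j=(-1,-e_j),\qquad c^j=\tfrac12(1,e_{j+1}).$$
Direct calculation gives
$$Ma^j=b^j,\qquad a^j-b^j=4(e-c^j),\qquad a^{j+1}\perp c^j,\qquad b^{j+1}=-2c^j.$$
Let $\Sigma_j$ be the reflection that reverses $c^j$ and fixes its orthogonal complement. By (2.7), $J(\Sigma_j)(a^{j+1}-b^{j+1})=0$.

Take
$$s_k=10^{-k},\qquad m_k=\gamma^k\le s_k^3,\qquad u^k=s_k(a^k-b^k)-s_k^2c^k.$$
The spectral values of $u^k$ are $-s_k^2$ and $4s_k$. For $\nu=O(m_k)$, formula (2.1) gives $D(\nu,u^k)=\Sigma_k+O(s_k)$. So (c2) holds, and so does (c1), except possibly for $s_{k+1}\le q_*s_k$.

The proof of Lemma 5.2 used the size of $q_*$ only to obtain (5.4), which we now check directly. By (5.5), $z^k/s_k-(0,a^k,b^k)$ is uniformly small for $k\ge k_0$ when $k_0$ is large. Thus $\|x^k\|/s_k$ is close to $\sqrt6$, and $h_k/s_k$ is close to $\|2b^k\|=2\sqrt2$. Both ratios in (5.4) are therefore close to $1/10$, and the conclusion of Lemma 5.2 holds. □

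This example uses the factor $\gamma$ in front of $\varrho_{k-1}$ in Algorithm 2.1, which lets $\mu_k$ fall far below $h_k^2$.

**Theorem 6.3.** *Let $n_1,n_2\ge3$, $m>0$ and $\gamma<\mu_0<1$. There are an admissible $F$ and a run of Algorithm 2.1 for $H_2$ such that $z^k\to0$,* (G$_t$) *holds for every $t>0$, and*
$$\eta_{k+1}\asymp\eta_k^2\big(\log(1/\eta_k)\big)^m.$$

*Proof.* Let $f^k$ run periodically through
$$(1,e_1),\quad(0,e_2),\quad(1,e_2),\quad(0,e_1),$$
and put $v^k=(f^k,f^{k+1},e,\dots,e)$. Let $g$ have its first two blocks equal to $\big(2-\frac{r-2}{2r},-e_1-e_2\big)$ and its other blocks equal to $e/(2r)$. Then $g\in\operatorname{int}\mathbb K$ and $\langle g,v^k\rangle=0$. So $M=gg^\top$ is a monotone $R_0$ matrix with $Mv^k=0$.

For large constants $R,K,N$, chosen in this order, set
$$s_N=\gamma^{N/2},\qquad s_{k+1}=2^{m(k-N)}Rs_k^2,\qquad\omega_k=Ks_k,\qquad z^N=(\gamma^N,s_Ne,0).$$
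For $k>N$ put $x^k=s_kv^k$, and define $\mu_k$ and $y^k$ by (5.2) and (2.3).

Call a block a *boundary block* at $k$ if $x^k=s_k(1,e_j)$ in it. We prove by induction that $\|y^k\|\le\mu_k/2$ in the boundary block and $\|y^k\|\le C_0\mu_k$ in every other block. The constant $C_0\ge1$ will be fixed before $R$.

Assume these bounds up to $k$, omit the index, and put $\varepsilon=\mu/s$. By (5.1) and (5.2),
$$\mu^+\asymp s^2,\qquad\varepsilon=O(1/R),\qquad\varepsilon s^+=O(\mu^+).$$
The constants here and in the two cases below are independent of $C_0,R,K,N$. In each block, (2.3) reads
$$\big[I-Q+\mu(I-P)\big]y^+=-s^+(I-P)v^++2\mu\mu^+w^{-1}+O(\varepsilon\mu^+).\tag{6.3}$$

*The boundary block.* Here $w_1\ge\sqrt2\mu$, so $\|Q\|\le\|Y\|/\mu\le\frac34$. We show that
$$(I-P)v^+=L_w^{-1}\big((w-X)\circ v^+\big)=O(\varepsilon).$$
We have $w-X=O(\mu)$, and $L_w^{-1}=O(1/s)$ on $c_1^\perp$, where $c_1$ belongs to the frame of $w$. So only the $c_1$ component needs attention.

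Since $w^2=x^2+O(\mu^2)$, the frames of $w$ and $x$ differ by $O(\varepsilon^2)$. The vector $v^+$ is tangential for $x$. In the notation of (4.5), it follows that $\langle v^+,c_1\rangle=O(\varepsilon^2)$ and $\tau_X=O(\varepsilon\mu)$. Therefore
$$\langle(I-P)v^+,c_1\rangle=\big\langle v^+,(w_1-X_1)c_1-\tfrac12\tau_X\big\rangle/w_1=O(\varepsilon).$$
Now (6.3) gives $\|y^+\|=O(\mu^+)$. We choose $C_0$ to be at least this constant. The block is not a boundary block at $k+1$, so this is the required bound.

*The other blocks.* Here $x^2=s^2e$ and $x\circ v^+=sv^+$. Hence
$$w=s\big(e+O(C_0^2\varepsilon^2)\big),\qquad Q=O(C_0\varepsilon),\qquad(I-P)v^+=O(C_0^2\varepsilon^2).$$
By (6.3), $\|y^+\|=O(C_0^2\varepsilon\mu^+)$. This is at most $\mu^+/2$ for large $R$, which completes the induction.

We now have $y^{k+1}-Mx^{k+1}=y^{k+1}=O(s_k^2)$. So (5.3) holds for large $K$, and (5.4) holds for large $N$. Lemma 5.1 gives a run with $\eta_k\asymp s_k$. Since $\log(1/s_k)\asymp2^k$, it has the stated rate.

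Finally, suppose that $T_k(a,b)=(f,f')$. Monotonicity and Lemma 2.2 give, for some $c>0$,
$$\|a+b\|^2\ge\|(a,b)\|^2-2\|a\|\,\|f\|,\qquad\|a+b\|\le(1-c\varepsilon_k^2)\|(a,b)\|+\|f'\|.$$
Thus $\|T_k^{-1}\|=O(\varepsilon_k^{-2})=O(4^{mk})$. By (2.4), condition (G$_t$) holds for every $t>0$. □

Lemma 2.3 and Theorems 4.1, 4.2, 6.1 and 6.3 give the classification.

**Corollary 6.1.** *Let $\gamma<\mu_0<1$. Consider the following property: for every monotone $F$ with locally Lipschitz derivative, every run of Algorithm 2.1 that converges Q-superlinearly to a zero satisfying* (E) *converges Q-quadratically. This property holds for $H_1$ if and only if $r=1$. It holds for $H_2$ if and only if at most one $n_l$ exceeds $2$.*

## 7. Conclusions

For $\varphi_1$, under (E) and (G$_t$) with $t<1$, the order $2-t$ of Tang and Chen improves to $2$ on one cone and is optimal on every product of two or more cones. The range $t<1$ cannot be extended to $t=1$. The original neighborhood assumption for $\varphi_1$ covers exactly the solutions that satisfy Jacobian nonsingularity.

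The experiments in [8] favor $\varphi_1$. On products of two or more planar cones, however, $\varphi_2$ has the strictly better guaranteed order under (E) and (G$_t$), $0<t<1$.

Our examples are worst-case constructions. The mapping depends on the parameters, and we make no claim about typical starting points. For $\varphi_2$ with at least two cones of dimension greater than two, we have shown a loss of any power of the logarithm. Whether the Q-order can then fall below $2$ remains open.
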